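\documentclass[11pt]{article}

\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{prob}{Problem}[section]
\newtheorem{exa}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A short proof of a corrected maximum principle for Markov-modulated
SDEs of mean-field type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the sufficient maximum principle of Tai (2014) for
Markov-modulated stochastic differential equations (SDEs) of mean-field type.
A deterministic example shows that it is false as printed. Under Tai's
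regularity and convexity assumptions, we prove a lower bound on the cost of
deviating from a control that minimizes the Hamiltonian. The bound yields
optimality if each of the two interaction functions in the dynamics either is
affine or has a nonnegative coefficient in the adjoint equation. The proof
consists of Fubini's theorem, the It\^o isometry and one tangent inequality.
It does not use It\^o's formula, and it asks only square integrability of the
adjoint processes. We also show that the printed statement holds for all
choices of the other data exactly when both interaction functions are affine.

\vspace{2mm}
\noindent\emph{Keywords:} Mean-field type SDEs, regime switching, stochastic
maximum principle, sufficient conditions, duality
\end{abstract}

\section{Introduction}\label{sec:int}

In a control problem of mean-field type, the dynamics and the cost depend on
the law of the state. Maximum principles for such problems were developed by
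\citet{AD}, \citet{CD} and \citet{ABC}, among others. For sufficient
conditions with regime switching and no mean-field term, see \citet{Don} and
\citet{ZES}. The main theorem of \citet[Theorem~3.1]{Tai}, called Tai's
theorem below, combines the two features. It asserts that, under convexity and
monotonicity assumptions, a control that minimizes the Hamiltonian is optimal.

Our aim is a simpler proof of this principle. The printed statement, however,
cannot be proved: in Example~\ref{ex:drift} all of its hypotheses hold and the
candidate control \emph{maximizes} the cost. What we prove under those
hypotheses is the lower bound~(\ref{eq:main}). It gives optimality under an
additional sign condition~(S), and in every case in which Tai's own argument
is valid. Condition~(S) is automatic when the two interaction functions in the
dynamics are affine. If either is not affine, the printed statement fails for
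some choice of the other data (Proposition~\ref{pro:sharp}). The affine
restriction has appeared before: \citet[Theorem~2.1]{CDL} impose it when they
quote the result of \citet{AD} for constant volatility.

The shortest earlier proofs known to us, such as that of
\citet[Theorem~3.5]{ABC}, have the same four steps as Tai's. They bound the
terminal cost by convexity, expand a product by It\^o's formula, discard the
resulting stochastic integrals, and bound the Hamiltonian by convexity. The
third step rests either on extra integrability hypotheses, as in \citet{Don}
and \citet{Tai}, or on bounds for the running maxima of the state and the
adjoint process. We instead put a unit mass at the terminal time and regard
the terminal cost as the Hamiltonian at that time. The two convexity arguments
then become one. The second and third steps are replaced by a change in the
order of integration, in which only products of two square integrable
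quantities occur. No local martingale has to be controlled, and no calculus
with jumps is needed.

The ingredients have a history. Deducing sufficiency from a tangent inequality
for the Hamiltonian goes back to \citet{Man}. The duality
identity~(\ref{eq:dual}) goes back to \citet{Bis}, and \citet{LZ} take it as
the definition of a solution of a backward equation. \citet{MOZ} use Fubini's
theorem with an anticipating tail integral, together with Malliavin calculus,
to derive a maximum principle.

Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:mp} contains the
theorem, its proof and the counterexample. Section~\ref{sec:nash} shows that
Tai's application to Nash equilibria fails for a separate reason, and
Section~\ref{sec:con} concludes. The Appendix proves
Proposition~\ref{pro:sharp}, which the proof of the theorem does not use.

\section{Problem formulation}\label{sec:prob}

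In this section, we recall the model of \citet{Tai}. Fix a horizon $T>0$ and a
complete probability space $(\Omega,\F,\p)$. Our notation is as follows:

\smallskip
\begin{tabular}{lcl}
$\U$ &:& the set of actions, a nonempty closed interval of $\R$;\\
$\nu$ &:& Lebesgue measure on $[0,T]$ plus a unit mass at $T$;\\
$C$ &:& a finite constant, not always the same.
\end{tabular}

\subsection{The Markov-modulated model}

Let $w$ be a scalar Brownian motion, $\alpha$ a homogeneous Markov chain on
$\{1,\dots,d\}$ with a fixed initial state, and $x(0)$ a square integrable
random variable. The three are independent, and $(\F_t)$ is the usual
augmentation of the filtration they generate. The $j$th component of the
martingale $\widetilde\Phi$ is the compensated number of jumps of $\alpha$
into state $j$.

A square integrable martingale $M=\int s\,d\widetilde\Phi$ is purely
discontinuous, hence orthogonal to Brownian integrals. Together with the It\^o
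isometry, this gives
\begin{equation}\label{eq:iso}
\e\left[\left(\int_0^T q_t\,dw_t+M_T\right)\int_0^T c_t\,dw_t\right]
=\e\int_0^T q_tc_t\,dt
\end{equation}
for progressively measurable $q,c\in L^2(dt\otimes\p)$.

\subsection{The control problem of mean-field type}

A control is \emph{admissible} if it is predictable, $\U$-valued and in
$L^2(dt\otimes\p)$. The data are real Borel functions $b,\sigma,h$ of
$(t,x,y,v)\in[0,T]\times\R^2\times\U$, a function $g$ of $(x,y)\in\R^2$, and
functions $\varphi,\psi,\phi,\chi,r$ of one variable. Write
$r_t\triangleq r(\alpha_t)$.

\begin{prob}\label{prob}
Over admissible controls $u$, minimize
\[
J(u)\triangleq\e\left[\int_0^T r_t\,h(t,x_t,\e\varphi(x_t),u_t)\,dt
+r_T\,g(x_T,\e\chi(x_T))\right],
\]
where $x_0=x(0)$ and
\begin{equation}\label{eq:state}
dx_t=r_t\,b(t,x_t,\e\psi(x_t),u_t)\,dt
+r_t\,\sigma(t,x_t,\e\phi(x_t),u_t)\,dw_t .
\end{equation}
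\end{prob}

We omit left limits in~(\ref{eq:state}), since they do not affect the
integrals. Tai conditions all expectations on the initial state, which amounts
to the special case of a deterministic $x(0)$. The standing assumptions keep
Tai's numbering.
\begin{description}
\item[(A.1)] The functions $b,\sigma,h,g,\varphi,\psi,\phi,\chi$ are $C^1$ in
their arguments other than $t$. In $t$, the functions $b,\sigma$ are left
continuous and have right limits. The function $r$ is continuous and positive.
\item[(A.2)] These first derivatives are bounded and Lipschitz, uniformly in
$t$.
\item[(A.3)] For some $v_0\in\U$, both $b(\cdot,0,\psi(0),v_0)$ and
$\sigma(\cdot,0,\phi(0),v_0)$ belong to $L^2(0,T)$.
\end{description}
As is implicit in \citet{Tai}, we take $h(\cdot,0,0,v_0)$ to be integrable, so
that the cost is finite.

\subsection{Solution of the state equation}

Fix an admissible $u$. The process $r_t$ is bounded, so the Picard map
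$\Gamma$ of~(\ref{eq:state}) preserves the progressively measurable processes
in $L^2(dt\otimes\p)$. By (A.2) and the isometry,
\[
\e|(\Gamma x)_t-(\Gamma x')_t|^2\le C\int_0^t\e|x_\tau-x'_\tau|^2\,d\tau .
\]
Thus $\Gamma$ is a contraction for the norm
$(\e\int_0^Te^{-2Ct}|x_t|^2dt)^{1/2}$, and~(\ref{eq:state}) has a unique
square integrable solution. Its drift and diffusion coefficients are in
$L^2(dt\otimes\p)$, and so $\sup_t\e|x_t|^2<\infty$.

\section{Sufficient conditions for optimality}\label{sec:mp}

In this section, we prove the maximum principle for Problem~\ref{prob}. Let
$\theta\triangleq(\varphi,\psi,\phi,\chi)$. Given processes $p$ and $q$,
define the Hamiltonian, with $y\in\R^4$, by
\[
H(t,x,y,v)\triangleq
\begin{cases}
r_t\bigl[h(t,x,y_1,v)+b(t,x,y_2,v)p_t+\sigma(t,x,y_3,v)q_t\bigr], & t<T,\\
r_T\,g(x,y_4), & t=T.
\end{cases}
\]
For a control $u$ with state $x$, write
$H(t)\triangleq H(t,x_t,\e\theta(x_t),u_t)$, and likewise $b(t)$, $\sigma(t)$
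and so on. A hat means evaluation along a fixed admissible control $\hat u$
with state $\hat x$. Subscripts $x,y,v$ denote derivatives. Set
\[
\lambda_t\triangleq\e\hat H_y(t)\in\R^4,\qquad
f_t\triangleq\hat H_x(t)+\lambda_t\cdot\theta'(\hat x_t),\qquad 0\le t\le T.
\]
In this notation, Tai's adjoint equation reads
\begin{equation}\label{eq:adj}
dp_t=-f_t\,dt+q_t\,dw_t+s_t\,d\widetilde\Phi_t,\qquad p_T=f_T .
\end{equation}
Solutions are understood in the usual square integrable sense, as in
\citet{PP} and \citet{CE}, to which Tai refers for this equation. That is, $p$
is adapted, $q$ and $s$ are predictable, $p,q\in L^2(dt\otimes\p)$, and
$M\triangleq\int s\,d\widetilde\Phi$ is a square integrable martingale.

Tai's remaining assumptions on the data are these.
\begin{description}
\item[(A.4)] $g$ is jointly convex.
\item[(A.5)] $(x,y,v)\mapsto H(t,x,y,v)$ is convex, $dt\otimes\p$-a.e.
\item[(A.6)] Each component of $\theta$ is convex.
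\item[(A.7)] $b_y,\sigma_y,h_y,g_y\ge0$.
\end{description}
The sign condition that we add is:
\begin{description}
\item[(S)] Either $\psi$ is affine or $\e[r_t\hat b_y(t)p_t]\ge0$ for a.e.\
$t$. Likewise, either $\phi$ is affine or
$\e[r_t\hat\sigma_y(t)q_t]\ge0$ for a.e.\ $t$.
\end{description}

\begin{thm}\label{thm}
Assume \textup{(A.1)--(A.5)}. Let $\hat u$ be admissible, let $(p,q,s)$ be a
square integrable solution of~\eqref{eq:adj}, and suppose that
\begin{equation}\label{eq:min}
\hat H(t)=\min_{v\in\U}H(t,\hat x_t,\e\theta(\hat x_t),v),
\qquad dt\otimes\p\text{-a.e.}
\end{equation}
Then every admissible $u$, with state $x$, satisfies
\begin{equation}\label{eq:main}
J(u)-J(\hat u)\ \ge\ \int\lambda_t\cdot R_t\,\nu(dt),
\end{equation}
where
$R_t\triangleq\e\bigl[\theta(x_t)-\theta(\hat x_t)
-\theta'(\hat x_t)(x_t-\hat x_t)\bigr]$.
Hence $\hat u$ is optimal if the function $\lambda_t\cdot\theta$ is convex for
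$\nu$-a.e.\ $t$. In particular, $\hat u$ is optimal if \textup{(A.6)},
\textup{(A.7)} and \textup{(S)} hold.
\end{thm}

\begin{proof}
Put $a_t\triangleq r_t(b(t)-\hat b(t))$ and
$c_t\triangleq r_t(\sigma(t)-\hat\sigma(t))$, so that
\[
z_t\triangleq x_t-\hat x_t=\int_0^ta_\tau\,d\tau+N_t,\qquad
N_t\triangleq\int_0^tc_\tau\,dw_\tau .
\]
By (A.2), $a,c\in L^2(dt\otimes\p)$ and
$z,f,\hat H_x,\hat H_y\in L^2(\nu\otimes\p)$, so the integrals below converge
absolutely. The adjoint equation says that
\[
P_t\triangleq\int_{[t,T]}f\,d\nu=p_t+\int_t^Tq_\tau\,dw_\tau+M_T-M_t .
\]
Therefore
\begin{equation}\label{eq:dual}
\e\int fz\,d\nu
=\e\int_0^TP_ta_t\,dt+\e[P_0N_T]
=\e\int_0^T(p_ta_t+q_tc_t)\,dt .
\end{equation}
The first equality uses Fubini's theorem and $\e[f_tN_t]=\e[f_tN_T]$. The
second uses $\e[P_t\mid\F_t]=p_t$, $\e[p_0N_T]=0$ and~(\ref{eq:iso}). By the
definition of $H$ and~(\ref{eq:dual}),
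\begin{equation}\label{eq:gap}
J(u)-J(\hat u)=\int\e\bigl[H(t)-\hat H(t)-f_tz_t\bigr]\,\nu(dt).
\end{equation}

Since $\U$ is convex, (\ref{eq:min}) gives $\hat H_v(t)(u_t-\hat u_t)\ge0$,
and at $t=T$ this term vanishes. By (A.4) and (A.5), $H$ lies above its
tangent plane, so $\nu\otimes\p$-a.e.
\[
H(t)-\hat H(t)-f_tz_t\ \ge\
\hat H_y(t)\cdot\e[\theta(x_t)-\theta(\hat x_t)]
-\lambda_t\cdot\theta'(\hat x_t)z_t .
\]
The right side has expectation $\lambda_t\cdot R_t$, which
proves~(\ref{eq:main}).

If $\lambda_t\cdot\theta$ is convex, then $\lambda_t\cdot R_t\ge0$. Under
(A.6), (A.7) and (S), each of the four summands of $\lambda_t\cdot\theta$ is
affine or a nonnegative multiple of a convex function.
\end{proof}

\begin{rem}\label{rem:tai}
Tai's theorem asserts optimality under (A.1)--(A.7) and~(\ref{eq:min}),
without~(S). It also assumes that, for every admissible $u$,
\begin{equation}\label{eq:extra}
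\e\int_0^T|r_t\sigma(t)p_t|^2dt<\infty,\qquad
\e\int_0^T|z_tq_t|^2dt<\infty,
\end{equation}
together with a similar bound on $z_ts_t$ that is trivial when $s=0$.
Theorem~\ref{thm} needs none of these three conditions.

The gap in Tai's proof is the second inequality of its last display, which
states that $\hat H_y(t)\cdot R_t\ge0$ for $t<T$. The components of $R_t$ are
nonnegative by (A.6). However, $\hat H_y(t)$ has the components
$r_t\hat b_y(t)p_t$ and $r_t\hat\sigma_y(t)q_t$, whose signs (A.7) does not
control. Whenever that inequality does hold, even just in expectation,
(\ref{eq:main}) gives Tai's conclusion.
\end{rem}

The next example shows that the gap cannot be filled.

\begin{exa}\label{ex:drift}
Let $T=1$, $\U=\R$, $r=1$, $x(0)=0$, $\sigma=\varphi=\phi=\chi=0$ and
\[
b=y+v,\qquad \psi(x)=\sqrt{1+x^2}-1,\qquad h=v,\qquad g=-x .
\]
Assumptions (A.1)--(A.7) hold. Indeed, the Hamiltonian is affine in $(x,y,v)$
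for all values of $p$ and $q$. The control $\hat u=0$ has state $\hat x=0$.
Since $\psi'(0)=0$, the triple $(p,q,s)=(-1,0,0)$ solves~(\ref{eq:adj}), and
the integrands in Tai's three extra conditions vanish. For $t<1$ we have
$H=v-(y_2+v)=-y_2$, so~(\ref{eq:min}) holds. Yet for every admissible $u$,
\[
J(u)=\e\int_0^1u_t\,dt-\e x_1=-\int_0^1\e\psi(x_t)\,dt\ \le\ 0=J(\hat u).
\]
The inequality is strict for $u=1$, since then $x_t\ge t$. Thus $\hat u$ is
not optimal. Here~(\ref{eq:main}) is an equality for every $u$.
\end{exa}

The failure does not depend on this particular $\psi$, and it also occurs in
the diffusion coefficient.

\begin{pro}\label{pro:sharp}
Fix convex functions $\psi$ and $\phi$ with bounded Lipschitz derivatives.
Tai's theorem, as recalled in Remark~\ref{rem:tai}, holds for all choices of
the other data if and only if $\psi$ and $\phi$ are both affine.
\end{pro}

The proof is in the Appendix.

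\section{Approximate Nash equilibrium}\label{sec:nash}

In the associated game, each of $n$ agents follows~(\ref{eq:state}) with its
own noise and chain, and pays its own cost. The mean-field terms are replaced
by averages over the agents. \citet[Theorem~4.1]{Tai} asserts that an optimal
Lipschitz feedback for Problem~\ref{prob} is an $\varepsilon$-Nash equilibrium
of this game, with $\varepsilon\to0$ as $n\to\infty$. This fails even
under~(S). The reason is the known difference between mean-field control and
mean-field games \citep[see][]{CDL}: one agent has almost no effect on the
average.

\begin{exa}
Let $T=1$, $\U=[-1,1]$, $r=1$, $x(0)=0$, $\sigma=h=\varphi=\psi=\phi=0$ and
\[
b=v,\qquad g=2y-x,\qquad \chi(x)=x .
\]
The constant feedback $\hat u=-1$, with $(p,q,s)=(1,0,0)$, satisfies all of
Tai's hypotheses as well as~(S), so it is optimal. In the game, the first
agent pays $\e[\frac2n\sum_jx^j_1-x^1_1]$. By switching alone from $-1$ to
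$1$, that agent raises $x^1_1$ by $2$ and saves $2-4/n$, which does not tend
to zero.
\end{exa}

\section{Concluding remark}\label{sec:con}

We have derived the corrected maximum principle from the
identity~(\ref{eq:gap}) and one tangent inequality. The Markov chain enters
the proof only through the bounded positive factor $r_t$ and the orthogonality
in~(\ref{eq:iso}). The same proof therefore applies in any filtration for
which $w$ is a Brownian motion, with $M$ any square integrable martingale that
starts at zero and is strongly orthogonal to $w$.

\section*{Appendix: proof of Proposition~\ref{pro:sharp}}

If $\psi$ and $\phi$ are affine, then (S) holds and Theorem~\ref{thm} applies.
For the converse we give two counterexamples, both with $r=1$, $x(0)=0$,
$\varphi=\chi=0$, $\hat u=0$ and $s=0$.

\medskip
\noindent\textbf{Case 1: $\psi$ is not affine.} Let $\ell$ be the tangent to
$\psi$ at $0$, put $D\triangleq\psi-\ell\ge0$, and choose $k$ with $D(k)>0$.
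Take $T,\U,\sigma,h,g$ as in Example~\ref{ex:drift}, and $b=y-\ell(x)+v$.
Again $\hat x=0$, the pair $(p,q)=(-1,0)$ solves~(\ref{eq:adj}), and $H$ does
not depend on $v$. So all of Tai's hypotheses hold. Now
$J(u)=-\int_0^1\e D(x_t)\,dt$. The control $u_t=k-D(kt)$ has state $x_t=kt$,
and hence $J(u)<0=J(\hat u)$.

\medskip
\noindent\textbf{Case 2: $\phi$ is not affine.} Choose $k>0$ such that $\phi$
is not affine on $[-k,k]$. Let $\ell$ be the affine function with
$\ell(\pm k)=\phi(\pm k)$, and let $\beta$ be its slope. By convexity,
$\phi(0)<\ell(0)$. Take $T=2$, $\U=[-k,k]$ and
\[
b=v\mathbf 1_{\{t\le1\}},\qquad
\sigma=(y-\ell(x))\mathbf 1_{\{t>1\}},\qquad
h=-\kappa v\mathbf 1_{\{t\le1\}},\qquad g=G(x),
\]
where $G(x)\triangleq\sqrt{1+((|x|-k)^+)^2}-1$ and the constant $\kappa$ is
chosen below. Assumptions (A.1)--(A.7) hold. The state $\hat x$ vanishes on
$[0,1]$, and on $[1,2]$ it is a martingale adapted to the filtration of
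$w_t-w_1$.

\smallskip
\emph{The adjoint process.} On $[1,2]$, equation~(\ref{eq:adj}) is
\[
dp_t=\bigl(\beta q_t-\phi'(\hat x_t)\e q_t\bigr)dt+q_t\,dw_t,
\qquad p_2=G'(\hat x_2).
\]
We use the following special case of \citet[Theorem~3.1]{BLP}. In a Brownian
filtration, a backward equation with square integrable terminal value and
driver $A_tq_t+B_t\e q_t$, where $A,B$ are bounded and progressively
measurable, has a square integrable solution. Apply this in the filtration of
$w_t-w_1$. Then $p_1$ is a constant, and we set $\kappa\triangleq p_1$. Extend
the solution to $[0,1]$ by $p=\kappa$ and $q=0$. The Hamiltonian then does not
depend on $v$, so~(\ref{eq:min}) holds.

\smallskip
\emph{The conditions~\eqref{eq:extra}.} Let $\mathbb Q$ be the Girsanov
measure under which $\tilde w_t\triangleq w_t+\beta t$ is a Brownian motion.
Its density and the reciprocal have moments of all orders. The process
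\[
\int_1^tq_\tau\,d\tilde w_\tau
=p_t-\kappa+\int_1^t\phi'(\hat x_\tau)\e q_\tau\,d\tau,\qquad 1\le t\le2,
\]
is a $\mathbb Q$-martingale, because
$\e^{\mathbb Q}(\int_1^2q_t^2dt)^{1/2}<\infty$ by Cauchy--Schwarz. Its
terminal value is bounded, so both it and $p$ are bounded. By the
Burkholder--Davis--Gundy inequality, $\int_1^2q_t^2dt$ has all moments under
$\mathbb Q$, hence also under $\p$. Since $\U$ is bounded, $\sup_t|x_t|$ has
all moments for every admissible control. This gives~(\ref{eq:extra}).

\smallskip
\emph{The costs.} Suppose that $\beta\ge0$; the other case is symmetric. As
$\e\phi(\hat x_t)$ is continuous in $t$ and $\phi(0)<\ell(0)$, there is
$\delta\in(0,1)$ such that
\[
\ell(x)-\e\phi(\hat x_t)\ge\delta
\qquad\text{for } x\ge-\delta,\ 1\le t\le1+\delta .
\]
By the Dambis--Dubins--Schwarz theorem, $\hat x_t=W_{\langle\hat x\rangle_t}$
for a Brownian motion $W$, possibly on an enlarged space. With positive
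probability, $W$ reaches $k+1$ before time $\delta^3$ and before visiting
$-\delta$. On $[1,1+\delta]$, the clock $\langle\hat x\rangle$ runs at rate at
least $\delta^2$ while $\hat x\ge-\delta$. So on that event $\hat x$ reaches
$k+1$ by time $1+\delta$. Since $\hat x$ is a martingale, it follows that
$\p(|\hat x_2|>k)>0$, and thus $J(\hat u)=\e G(\hat x_2)>0$.

The constant controls $u=\pm k$ bring the state to $\pm k$ at time $1$. It
then stays there, because $\phi(\pm k)=\ell(\pm k)$. Their costs are
$\mp\kappa k$, one of which is at most $0$. Hence $\hat u$ is not optimal.
\qed

\end{document}
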